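# Side Effects of Conflict Resolution on ML Predictions: A Tight Worst-Case Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—When conflict resolution repairs part of a training table, the retrained classifier may change its predictions on groups that the repair never touched. This paper determines how small such side effects can be made in binary classification. Suppose that the table has $n$ i.i.d. tuples, and that the groups and the decision regions of the downstream models form a family of VC dimension $d$. We give a learner whose predictions on every untouched group of mass $\mu\le 1/2$ change by $O(\log(1/\mu)/\log(n/d))$ on average, whatever the repair does elsewhere. Its Brier score is asymptotically no worse than that of the best downstream model. In the worst case over such families, no accurate learner does better. Side effect $\varepsilon$ therefore takes $d\,(1/\mu)^{\Theta(1/\varepsilon)}$ tuples, although polynomially many were known to protect the mean prediction of each group. The optimal learner is not efficient. For $M$ listed groups of constant mass, we give another learner with running time $\mathrm{poly}(n)M^{O(1/\varepsilon)}$, and show that this exponent is optimal if learning sparse noisy parities is hard.**

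## I. Introduction

Conflict resolution (CR) corrects inconsistent values in a table. When the table is used for training, the value of a correction lies in its effect on the model, and this effect is hard to foresee. It can be negligible [2], and it can harm particular subpopulations [3].

Fan et al. [1] propose to repair only *influential* tuples and attributes. They show that choosing them is NP-hard, and they estimate the effect of each fix with influence functions [4]. They also observe that these estimates degrade when many tuples are fixed together. One source of difficulty is that a fix in one part of the table can move predictions anywhere else.

**Example 1:** A table has 80 public-sector and 120 private-sector employees, with Boolean attributes degree and overtime. Within each sector, the four combinations are equally frequent. The label equals degree in the public sector and overtime in the private sector. The public tuples are correct, but overtime is wrong in half of the private tuples of each combination.

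The best one-attribute classifier uses degree, and it is perfect on the public sector. After a complete and correct repair, the best one uses overtime. Its public-sector accuracy is 50%, although no public tuple has changed. □

Training one model per sector would prevent this. That remedy fails when the groups overlap, as selections on different attributes do, because their intersections are too many and too small.

The example leads to three questions. Can a learner confine the effect of a repair to the groups in which it is made? How much data and time does that take? Does it help us decide which conflicts to fix?

**Contributions & Organization.** We answer these questions for binary labels and for group families of VC dimension $d$.

*(1) A framework (Section III).* We give a learner with side effect $O(\log(1/\mu)/\log(n/d))$ on all groups of mass $\mu\le1/2$ at once. The original table is i.i.d. The changes to it may be imprecise or adversarial, and may depend on the entire table. Changes inside a group add a term proportional to their number.

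*(2) A matching lower bound (Section IV).* For some group families, every accurate learner has side effect of this order. With logarithmically many attributes, this already happens to the *accuracy* on an error-free group, when errors in one attribute are correctly repaired elsewhere.

*(3) Efficiency (Section V-A).* For $M$ listed groups of constant mass, convex programming achieves side effect $\varepsilon$ with $2^{O(1/\varepsilon)}\log M$ tuples, in time $\mathrm{poly}(n)M^{O(1/\varepsilon)}$. Conversely, a learner with side effect $\varepsilon$ that can learn a noisy constant also weakly learns noisy parities of $\Omega(1/\varepsilon)$ attributes.

*(4) Choosing what to clean (Section V-B).* For our learner, two trainings predict the joint effect of cleaning any group. This holds if half of the table is clean, CR rarely alters that half, and no fix moves a tuple into or out of the group.

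Section II gives the definitions, Section VI reviews related work, and Section VII lists open problems. Complete proofs are in the Appendix.

**Novelty.** The closest result is the multigroup robustness of Hu, Peale and Shen [5]. For models $p,p'$ trained before and after a change, they bound $|\mathbb E[(p-p')1_C]|$ for every group $C$, using polynomially many tuples. This controls the mean prediction only. In Example 1 the public-sector mean stays at $1/2$ while half of the predictions flip. We bound $\mathbb E[|p-p'|1_C]$, which also controls accuracy, and we determine the cost of this stronger guarantee.

## II. Side Effects of Cleaning

A tuple is a pair $(x,y)$, with attribute vector $x$ in a countable set $X$ and label $y\in\{0,1\}$. A *table* is a multiset of at most $n$ tuples. A *model* is a function $p:X\to[0,1]$, and a *learner* maps a table $D$ to a model $p_D$. Logarithms are to base 2, and the constants in $O(\cdot)$ are absolute.

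**Accuracy.** Under a distribution $P$ on tuples, let
$$\mathsf{acc}(p)=1-\mathbb E|y-p(x)|,\qquad \mathsf{Brier}(p)=\mathbb E(y-p(x))^2 .$$
The first quantity is the accuracy of predicting 1 with probability $p(x)$. Fix a class $\mathcal H$ of downstream models. A learner is *accurate* if its expected accuracy is at least $3/4$ whenever $y=h(x)$ almost surely for some $h\in\mathcal H$.

**Groups.** Let $\mathcal G$ be a family of subsets of $X$, called *groups*, with VC dimension at most $d\ge1$. It contains the subpopulations of interest and the decision regions $\{h\ge\theta\}$ for $h\in\mathcal H$ and $0<\theta\le1$. The *mass* of a group $C$ is $P(x\in C)$. We write $D|_C$ for the tuples of $D$ in $C$, and $\Delta_C(D,D')$ for the size of the multiset symmetric difference of $D|_C$ and $D'|_C$.

**Side effects.** Let $D$ consist of $n$ i.i.d. tuples from $P$, and let any procedure turn $D$ into a table $D'$ with $D'|_C=D|_C$. The procedure may be a repair or a corruption. Its *side effect* on $C$ is the expectation, over the tables, of
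$$\mathbb E_{P}\big[\,|p_D(x)-p_{D'}(x)|\;\big|\;x\in C\,\big].$$
This bounds the change in expected accuracy on $C$. Let $\mathsf{SE}(\mu)$ be its supremum over $P$, procedures, and groups of mass at least $\mu$. A randomized learner may share random bits between the two runs.

## III. A Multi-Scale Framework

A change outside $C$ can make a pattern inside $C$ harder to describe, so a learner with a fixed complexity budget may drop the pattern abruptly. Our learner averages over geometrically growing budgets, so that the pattern fades gradually.

### A. The Learner

Let $L=\Theta(\log(n/d))$ be the number of levels; Appendix B fixes the constant. Put $\delta=4^{-L}$, and let $\Gamma$ be the set of multiples of $\delta$ in $[-L,L]$.

A *circuit* is a sequence of functions $X\to\Gamma$, called nodes. Each node is either the indicator of a group or an arbitrary function of at most six earlier nodes. A *predictor* $g$ is a node with values in $[0,1]$. Its size $|g|$ is the least number of nodes in a circuit that contains it.

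A *link* is a function $\psi:[0,1]\to[0,1]$ such that $|\psi'|\le\Lambda$ and $\psi'$ is $\Lambda^2$-Lipschitz, for some $\Lambda\ge1$. We use two links.

- The *identity* has $\Lambda=1$.
- The *ramp* of width $\gamma\in(0,1]$ is 0 below $(1-\gamma)/2$ and 1 above $(1+\gamma)/2$. In between it is the rescaled cubic $3u^2-2u^3$. It has $\Lambda=3/\gamma$.

The learner has two steps.

*(1) Fitting.* For $j=1,\dots,L$, set $\lambda_j=2^{-L-j}$ and choose a predictor $g_j$ that minimizes
$$\frac1n\sum_{(x,y)\in D}(y-g(x))^2+\lambda_j|g| .$$

*(2) Averaging.* Return $p_D=\frac1L\sum_{j=1}^L\psi(g_j)$.

The learner sees one table. It does not know which tuples were changed, or which group will be examined.

### B. Performance Guarantees

**Theorem 1:** *Let $n\ge2d$, and let $D$ consist of $n$ i.i.d. tuples from $P$. With probability at least $1-\exp(-n^{1/3})$, every table $D'$ and every group $C$ of mass $\mu>0$ satisfy*
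$$\mathbb E_P\big[\,|p_D-p_{D'}|\;\big|\;C\,\big]\le(\Lambda+1)\frac{\Delta_C(D,D')}{\mu n}+O\!\left(\Lambda^2\,\frac{\log(2/\mu)}{\log(n/d)}\right).$$
*On the same event, for an absolute constant $c>0$:*

*(a) with the identity link, $\mathsf{Brier}(p_D)\le\inf_{h\in\mathcal H}\mathsf{Brier}(h)+O((d/n)^c)$;*

*(b) with the ramp, $\mathsf{acc}(p_D)\ge\sup_{G\in\mathcal G}\mathsf{acc}(1_G)-\gamma-O((d/n)^c)$.* □

**Proof sketch:** For each level, we construct a partition of $X$ that refines $C$ and is common to both runs. On $C$, the mean labels of its cells depend only on tuples in $C$. Each run deviates from its own cell means, but deviations at levels more than $\log(2/\mu)$ apart are almost orthogonal. Their sum over all $L$ levels therefore has average size $O(\log(2/\mu))$ on $C$, and averaging divides this by $L$. □

**Remark.** Take $D$ to be the unknown clean table, and $D'$ a dirty version in which only the errors that affect $D|_C$ have been repaired. On $C$, the learner then predicts almost as it would after a perfect repair of the whole table.

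## IV. Lower Bounds

We next show that the logarithmic rate cannot be improved, even for simple schemas.

**Theorem 2:** *Let $n\ge d\ge1$ and $q\ge2$ be integers, and let $k=\lceil\log_q(4n/d)\rceil$. Let attribute $A_0$ range over $\{\pm1,\dots,\pm d\}$. Let $\mathcal H$ consist of the $2^d$ classifiers that depend only on $A_0$ and give opposite labels to opposite values. Every accurate learner has the following two properties.*

*(a) Suppose that the other attributes are $A_1,\dots,A_k\in\{1,\dots,q\}$. There are a clean distribution, a group $C=\{A_j=v\}$ of mass $1/q$, and errors confined to attribute $A_0$ of tuples outside $C$, such that correcting all the errors raises the expected accuracy on $C$ by at least $1/(8k)$. On another such instance, it lowers the expected accuracy on $C$ by at least $1/(8k)$.*

*(b) Suppose instead that there are just two other attributes, both integers, and that $\mathcal G$ consists of the rectangles in these attributes and the decision regions of $\mathcal H$. Then $\mathcal G$ has VC dimension at most $d+5$, and $\mathsf{SE}(1/q)\ge1/(8k)$.* □

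**Proof sketch:** We interpolate in $k$ steps between labels that the learner must learn and labels that no learner can learn from $n$ tuples. In each step, the population splits into groups, and the two distributions can be coupled to agree on any one of them. Some step loses $1/(8k)$ in accuracy. □

**Corollary 3:** *Let $d\ge6$, $0<\mu\le1/2$, and $n\ge c_0d$ for a large enough constant $c_0$. In the worst case over $\mathcal H$ and $\mathcal G$, the least $\mathsf{SE}(\mu)$ of an accurate learner is*
$$\Theta\!\left(\min\left\{1,\ \frac{\log(1/\mu)}{\log(n/d)}\right\}\right).$$
*Thus, for small $\varepsilon$, side effect $\varepsilon$ has sample complexity $d\,(1/\mu)^{\Theta(1/\varepsilon)}$.* □

**Proof:** For the upper bound, use Theorem 1 with the ramp and $\gamma=1/8$. For the lower bound, use Theorem 2(b) with $d-5$ in place of $d$ and $q=\lfloor1/\mu\rfloor$. □

**Remark.** The instances in Theorem 2(a) may have a constant fraction of dirty tuples. If the fixes are applied in $b$ batches, some batch changes the expected accuracy on $C$ by at least $1/(8kb)$. We do not claim that this dependence on $b$ is tight.

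## V. Efficiency and Adaptations

### A. An Algorithm for Listed Groups

**Problem.** The input is a table and a list of $M\ge2$ groups, such as all selections $A=v$. The objective is a small side effect on the listed groups.

**Naive approach.** One could train separately on each intersection of groups and their complements, but there may be $2^M$ of them. The learner of Section III avoids this blow-up, but it searches over circuits.

**Our approach.** Let $B_j$ be the set of functions $\sum_T a_T1_T$ with $\sum_T|a_T|\le2^j$, where each $T$ is an intersection of at most $j$ listed groups or complements. For $j=L+1,\dots,2L$, compute a least-squares fit $g_j\in B_j$. Return their average, clipped to $[0,1]$.

**Example 2:** Let the table list all Boolean vectors, labeled by the parity of $k$ attributes, where $L<k<2L$. Levels $j\ge k$ fit the labels, and lower levels predict $1/2$. Now flip the labels wherever a further attribute $A$ equals 1. The label becomes a parity of $k+1$ attributes. On the untouched group $A=0$, only one of the $L$ fits changes. □

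**Theorem 4:** *Let $L\ge1$ and $n\ge2^{7L}\log M$. The algorithm runs in time $\mathrm{poly}(n)M^{O(L)}$, and on the listed groups it has $\mathsf{SE}(\mu)=O(1/(L\sqrt\mu))$. Its expected Brier score is at most $O(2^{-L})$ above that of any average of depth-$L$ regression trees that split on listed groups and have leaf values in $[0,1]$.* □

**Proof sketch:** Fitting separately on $C$ and on its complement is a projection onto a convex set between $B_j$ and $B_{j+1}$. Projections onto such a growing chain of sets have almost orthogonal increments. □

Unlike Theorem 1, this result covers only untouched groups, and its dependence on $\mu$ is weaker.

**Hardness.** Consider $m$ uniformly distributed Boolean attributes, with the groups $A_i=v$. Call labels *noisy* if each is flipped independently with probability $1/10$.

**Theorem 5:** *Suppose that a learner has $\mathsf{SE}(1/2)\le\varepsilon$, and has expected accuracy at least $3/4$ on each of the two noisy constant labelings. Then one run of it learns any noisy parity of at most $1/(8\varepsilon)$ attributes with expected accuracy at least $5/8$.* □

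**Proof sketch:** Fixing one attribute of a parity leaves a shorter parity, so each additional attribute costs at most $\varepsilon$. □

Learning noisy parities of $k$ attributes has complexity $m^{\Omega(k)}$ for statistical query algorithms [6], and known general algorithms also take time $m^{\Theta(k)}$ [7]. If this is inherent, the exponent in Theorem 4 has the optimal order for $\mu=1/2$.

### B. Choosing What to Clean

Suppose that a CR method proposes a replacement for each tuple of a dirty table $D$ with $n\ge2d$ tuples. Let $D^C$ be the table obtained by applying only the fixes of tuples in $C$, so that $D^X$ applies all of them. Call a group *admissible* if no fix moves a tuple into or out of it.

**Corollary 6:** *Suppose that $\lceil n/2\rceil$ tuples of $D$ are i.i.d. from $P$, and the others are arbitrary. Let $\xi$ be the fraction of the i.i.d. tuples whose attributes CR would change. With probability at least $1-\exp(-n^{1/3})$, the learner of Section III satisfies, for every admissible $C$,*
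$$\mathbb E_P\big|\,p_{D^C}-\big(1_C\,p_{D^X}+1_{X\setminus C}\,p_D\big)\big|\le\xi+O\!\left(\frac{\Lambda^2}{\log(n/d)}\right).$$ □

Thus one trains twice, on $D$ and on $D^X$, and compares the spliced models on a clean validation sample. The winning group is optimal among admissible groups, up to twice this bound and the validation error.

## VI. Related Work

**Data cleaning for ML.** ActiveClean [8] interleaves cleaning with training, and CleanML [2] measures the effect of cleaning. Guha et al. [3] report that automated cleaning can affect groups unequally. Fan et al. [1] select fixes for a given model. Our question is different: we ask how far the effect of a fix must reach under the best possible learner.

**Robustness.** Robust learning bounds the overall error in terms of the overall corruption rate; see [9] for optimal bounds. Multi-group learning [10] guarantees a level of accuracy on each group, but does not bound changes in predictions. Hu, Peale and Shen [5] introduced guarantees that depend only on corruption inside a group. We adopt their viewpoint, and their use of uniform convergence to handle arbitrary modified tables. Our results differ in that they (1) protect predictions as well as their means, (2) have the optimal dependence on group mass, and (3) show that the stronger protection is exponentially more expensive.

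**Agreement between models.** Eaton et al. [11] and Hopkins, Impagliazzo and Ye [12] bound the disagreement between models trained on samples from the same distribution. Our two tables may be unrelated outside one unknown group.

**Techniques.** Błasiok et al. [13] showed that minimizing squared loss over a rich class yields multicalibration. Lemma A below is an argument of that kind, as are the regularity lemmas of [14], [15]. Averaging nested projections to obtain an almost commuting operator is the idea behind quasicentral approximate units [16]. Our treatment of distant levels follows the almost-orthogonality method of Cotlar and Stein [17]. The interpolation through random functions in Theorem 2(a) adapts Razborov's argument on submodular complexity measures [18].

## VII. Conclusion

For binary classification, the effect of cleaning can be confined asymptotically to the groups that are cleaned. In the worst case, the remaining side effect on a group of mass $\mu\le1/2$ has exact order $\min\{1,\log(1/\mu)/\log(n/d)\}$. The results are asymptotic, and we have not optimized constants or evaluated the learners experimentally.

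It remains open (a) to obtain the full guarantee of Theorem 1 in the running time of Theorem 4, (b) to find the optimal dependence on $\gamma$, and (c) to characterize the group families that admit polynomial rates.

## Appendix

For a table $D$, write $\langle f\rangle=\frac1n\sum_{(x,y)\in D}f(x,y)$ and $\|f\|^2=\langle f^2\rangle$. A subscript names the table when needed.

We use the following standard facts [19].

- **(F1)** A family of VC dimension at most $d$ has at most $(en/d)^d$ traces on $n\ge d$ points.
- **(F2)** Let $Z$ be the largest deviation between empirical and true means over a class of $[0,1]$-valued functions, on $n$ i.i.d. points. Then $\mathbb EZ$ is at most twice the expected Rademacher complexity (defined with absolute values), and $\Pr[Z>\mathbb EZ+s]\le e^{-2ns^2}$.
- **(F3)** A class of $[0,1]$-valued functions with at most $N$ traces has Rademacher complexity $O(\sqrt{\log(2N)/n})$. Taking the symmetric convex hull preserves this complexity. Composing with an $a$-Lipschitz function that vanishes at 0 multiplies it by at most $2a$.

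### A. A Bound for Any Two Tables

**Lemma A:** *Let $T$ be a circuit with $K\ge1$ nodes, and let $u$ and $v$ each be a real function of $g_j$ and at most five nodes of $T$. Then*
$$\|y-g_j\|^2\le\|y-u\|^2+4\lambda_jK,\tag{1}$$
$$|\langle v\,(y-g_j)\rangle|\le2\sqrt{\lambda_jK}\,\|v\|.\tag{2}$$

**Proof:** Clip $u$ to $[0,1]$ and round it to a multiple of $\delta$. This gives a predictor of size at most $|g_j|+K+1$ and loss at most $\|y-u\|^2+2\delta$. Since $\delta\le\lambda_j$, the optimality of $g_j$ gives (1).

Now take $u=g_j+\theta v$. Then $2\theta\langle v(y-g_j)\rangle-\theta^2\|v\|^2\le4\lambda_jK$ for every real $\theta$. Maximizing over $\theta$ gives (2). □

**Lemma B:** *We have $\sum_j\lambda_j|g_j|\le1$. In particular, $|g_j|\le4^L$.*

**Proof:** Let $V_j$ be the minimum of the objective at level $j$, for $j\le L+1$. The constant $1/2$ shows that $V_1\le1/4+\lambda_1\le1/2$. Using $g_j$ at level $j+1$ gives $V_{j+1}\le V_j-\lambda_j|g_j|/2$. Sum over $j$. □

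**Lemma C:** *Let $D,D'$ be any tables, and let $C$ be a group or the complement of one. Put $\nu=\langle1_C\rangle_D$ and $\Delta=\Delta_C(D,D')$. If $\nu>0$, then*
$$\langle1_C|p_D-p_{D'}|\rangle_D\le(\Lambda+1)\frac{\Delta}{n}+O\!\left(\frac{\Lambda^2\nu\log(2/\nu)}{L}\right).$$

**Proof:** If $\Delta\ge\nu n$, the claim is trivial. So assume that each table has at most $2\nu n$ tuples in $C$. Put $t=\lceil\log(2/\nu)\rceil$, so that $2^{-t}\le\nu$. Primed objects belong to the run on $D'$, except that $\psi'$ is the derivative of $\psi$.

**(S1) Common partitions.** Set $N_j=N_j'=0$ for $j\le0$. For $j=1,\dots,L$ in turn, define the following.

- $\Pi_j$ is the partition of $X$ by the values of $1_C,\ g_j,\ g'_j,\ N_{j-t},\ N'_{j-t}$.
- $m_j(x)$ is the mean label of the tuples of $D$ in the cell of $\Pi_j$ that contains $x$. It is 0 if there are none.
- $a_j=\psi'(g_j)/\Lambda$, so that $|a_j|\le1$.
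- $e_j$ is $1_C\,a_j(m_j-g_j)$, rounded toward zero to a multiple of $\delta$.
- $N_j=N_{j-1}+e_j$.

Define $m_j',a_j',e_j',N_j'$ likewise from $D'$ and $g_j'$, using the same partition $\Pi_j$.

The functions $e_j,e_j',N_j,N_j'$ take values in $\Gamma$, and each is a function of at most five earlier nodes. Hence one circuit $T_j$ contains $1_C$ and all of $g_i,g_i',e_i,e_i',N_i,N_i'$ for $i\le j$, and has at most
$$K_j=2+\sum_{i\le j}\big(|g_i|+|g_i'|+4\big)$$
nodes. Put $\kappa_j=\lambda_jK_j$. Since $\sum_{j\ge i}\lambda_j\le2\lambda_i$, Lemma B gives
$$\sum_j\kappa_j=O(1).\tag{3}$$

**(S2) The deviations have small total energy.** Let $\ell(u)=\langle1_C(y-u)^2\rangle$ and $E_j=\langle1_C(m_j-g_j)^2\rangle$. Since $1_C$ and $g_j$ are constant on the cells of $\Pi_j$, we have $E_j=\ell(g_j)-\ell(m_j)$. Also $\|e_j\|^2\le E_j$.

For $j\le L-t$, apply (1) at level $j+t$, with the circuit $T_j$, to the function that equals $m_j$ on $C$ and $g_{j+t}$ elsewhere. This gives $\ell(g_{j+t})\le\ell(m_j)+4\cdot2^{-t}\kappa_j$, and hence
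$$E_j\le\ell(g_j)-\ell(g_{j+t})+4\cdot2^{-t}\kappa_j .$$
For $j>L-t$, use $E_j\le\ell(g_j)$. The sum telescopes and leaves at most $t$ terms $\ell(g_j)$, each at most $2\nu$. By (3),
$$\sum_jE_j=O(t\nu).\tag{4}$$

**(S3) Distant levels are almost orthogonal.** Expand
$$\|N_L\|^2=\sum_{|i-j|<t}\langle e_ie_j\rangle+2\sum_j\langle N_{j-t}\,e_j\rangle .$$
By Cauchy–Schwarz and (4), the first sum is $O(t^2\nu)$.

In the second sum, $N_{j-t}$ vanishes outside $C$ and is bounded by $L$. Undoing the rounding of $e_j$ therefore changes the sum by $O(L^2\delta\nu)=O(\nu)$. The function $N_{j-t}a_j$ is constant on the cells of $\Pi_j$, so
$$\langle N_{j-t}a_j(m_j-g_j)\rangle=\langle N_{j-t}a_j(y-g_j)\rangle=\sum_{i\le j-t}\langle e_ia_j(y-g_j)\rangle .$$
Here $e_ia_j$ is a function of $g_j$ and one node of $T_i$. By (2),
$$|\langle e_ia_j(y-g_j)\rangle|\le2\sqrt{\lambda_jK_iE_i}=2\cdot2^{-(j-i)/2}\sqrt{\kappa_iE_i}.$$
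Sum over $j\ge i+t$ and then over $i$. By Cauchy–Schwarz, (3) and (4), the result is $O(2^{-t/2}\sqrt{t\nu})=O(\nu\sqrt t)$. Thus
$$\|N_L\|^2=O(t^2\nu).\tag{5}$$

**(S4) Each run is close to its cell means.** Put $\bar p=\frac1L\sum_j\psi(m_j)$ and $\bar p'=\frac1L\sum_j\psi(m'_j)$. On $C$, Taylor's formula gives
$$L\,|\bar p-p_D|\le\Lambda|N_L|+\Lambda L\delta+\frac{\Lambda^2}{2}\sum_j(m_j-g_j)^2 .$$
Moreover, $\langle1_C|N_L|\rangle\le\sqrt{2\nu}\,\|N_L\|$. By (4) and (5),
$$\langle1_C|\bar p-p_D|\rangle_D=O(\Lambda^2t\nu/L).\tag{6}$$

The same argument bounds $\langle1_C|\bar p'-p_{D'}|\rangle_{D'}$. Replacing $D'$ by $D$ in this average costs at most $\Delta/n$, so
$$\langle1_C|\bar p'-p_{D'}|\rangle_D\le\Delta/n+O(\Lambda^2t\nu/L).\tag{7}$$

**(S5) The cell means are close to each other.** Take a cell of $\Pi_j$ inside $C$. Suppose that it has $r$ positive and $s$ negative tuples in $D$, and $r'$ and $s'$ in $D'$. On this cell, $(1-m_j')r'-m_j's'=0$. Therefore
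$$(r+s)|m_j-m_j'|=|(1-m_j')(r-r')-m_j'(s-s')|\le|r-r'|+|s-s'| .$$
Summing over cells gives $\langle1_C|m_j-m_j'|\rangle_D\le\Delta/n$. Hence $\langle1_C|\bar p-\bar p'|\rangle_D\le\Lambda\Delta/n$. Adding (6) and (7) proves the lemma. □

### B. Proofs of Theorem 1 and Corollary 6

We may assume that $n/d$ exceeds a large constant. Otherwise all the claims hold trivially, with $L=1$.

**Uniform convergence.** Let $\mathcal P$ be the set of averages of $L$ functions $\psi(g)$ with $|g|\le4^L$. By Lemma B, it contains the learner's output on every table. Let $\mathcal F$ consist of the functions
$$1_C,\qquad 1_C|p-p'|,\qquad (y-p)^2,\qquad |y-p|,$$
where $p,p'\in\mathcal P$ and $C$ is a group or a complement.

Fix $n$ points. A node is specified either by a trace of $\mathcal G$, or by at most six earlier nodes and a table with at most $|\Gamma|^6=2^{O(L)}$ entries. A member of $\mathcal F$ involves $O(L4^L)$ nodes. By (F1), the logarithm of the number of traces of $\mathcal F$ is at most $2^{c_1L}d\log(en/d)$, for an absolute constant $c_1$.

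Choose $L=\lfloor\log(n/d)/(4c_1)\rfloor$. By (F2) and (F3), with probability at least $1-\exp(-n^{1/3})$, all empirical means over $\mathcal F$ are within $\zeta=O((d/n)^{1/3})$ of the true means. The same holds for a sample of $\lceil n/2\rceil$ tuples. We work on this event.

**Side effects.** If $\mu<(d/n)^{1/4}$, then $\log(2/\mu)/\log(n/d)\ge1/4$, and the bound is trivial. Otherwise $\zeta\le\mu/2$ and $\zeta=O(\mu/L)$, so the empirical mass $\nu$ lies in $[\mu/2,2\mu]$. Apply Lemma C, add $\zeta$, and divide by $\mu$.

**Part (a).** Let $h\in\mathcal H$ and $s=2^{\lfloor L/2\rfloor}$. The function $\tilde h=\frac1s\sum_{i=1}^s1_{\{h\ge i/s\}}$ is a predictor of size at most $2s$. It belongs to $\mathcal P$, and $|h-\tilde h|\le1/s$. By convexity and the optimality of each $g_j$,
$$\|y-p_D\|^2\le\|y-\tilde h\|^2+2s\lambda_1 .$$
Hence $\mathsf{Brier}(p_D)\le\mathsf{Brier}(h)+2/s+2s\lambda_1+2\zeta$. The excess is $O(2^{-L/2}+\zeta)=O((d/n)^c)$.

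**Part (b).** Let $G\in\mathcal G$ and $v=1_G-\psi(g_j)$. Then
$$|y-\psi(g_j)|-|y-1_G|=v(2y-1)=v(2g_j-1)+2v(y-g_j).$$
The term $v(2g_j-1)$ is nonpositive where $|2g_j-1|\ge\gamma$, and at most $\gamma$ elsewhere. By (2) with $K=1$, the last term has empirical mean at most $4\sqrt{\lambda_j}$. Average over $j$. Since $1_G\in\mathcal P$, passing to true means costs at most $2\zeta$. □

**Proof of Corollary 6:** Let $f$ be the absolute difference in the statement. Since $C$ is admissible, $D^C$ agrees with $D^X$ on $C$ and with $D$ on $X\setminus C$. Two applications of Lemma C give $\langle f\rangle_{D^C}=O(\Lambda^2/L)$.

All but a fraction $\xi$ of the i.i.d. tuples keep their attributes in $D^C$. The mean of $f$ over the i.i.d. tuples is therefore at most $\xi+2\langle f\rangle_{D^C}$. Since $f$ is a sum of two members of $\mathcal F$, its true mean is larger by at most $2\zeta$. □

### C. Proof of Theorem 2

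In this proof, labels are written as $\pm1$.

**Part (a).** Let all attributes be independent and uniform. For $0\le j\le k$, let $\phi_j$ be a uniformly random $\pm1$-valued function, and put
$$f_j(x)=\mathrm{sign}(A_0)\,\phi_j(|A_0|,A_1,\dots,A_j).$$
Let $\alpha_j$ be the learner's expected accuracy when it is trained and tested with labels $f_j$, averaged over $\phi_j$.

Since $f_0\in\mathcal H$, we have $\alpha_0\ge3/4$. At level $k$, a test tuple shares its argument of $\phi_k$ with a training tuple with probability at most $n/(dq^k)\le1/4$. Otherwise its label is an independent fair coin. Hence $\alpha_k\le5/8$, and some $j$ satisfies $\alpha_{j-1}-\alpha_j\ge1/(8k)$.

Accuracy is the average of the accuracies on the $q$ groups $\{A_j=v\}$. So the same inequality holds for the accuracies on one of them, say $C=\{A_j=v\}$. Couple the two random functions by $\phi_{j-1}=\phi_j(\cdot,v)$. This preserves both distributions and makes $f_{j-1}=f_j$ on $C$. By averaging, we can fix the functions so that training with labels $f_{j-1}$ gives expected accuracy on $C$ at least $1/(8k)$ higher than training with labels $f_j$.

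Let $\tau$ negate $A_0$ where $f_{j-1}\ne f_j$, and do nothing elsewhere. The set $\{f_{j-1}\neq f_j\}$ is invariant under negating $A_0$, and it is disjoint from $C$. Thus $\tau$ is an involution that preserves the uniform distribution and fixes $C$ pointwise. Moreover, $f_j(\tau x)=f_{j-1}(x)$.

Applying $\tau$ to the attributes therefore turns an i.i.d. table for either function into an i.i.d. table for the other. If $f_{j-1}$ is the ground truth and $\tau$ introduces the errors, correcting them raises the accuracy on $C$. If $f_j$ is the ground truth, correcting them lowers it. In both cases the change is at least $1/(8k)$.

**Part (b).** Rectangles have VC dimension 4. A union of two families of VC dimensions $d$ and 4 has VC dimension at most $d+5$.

Let $(A_1,A_2)$ range over a $q^k\times q^k$ grid. Label tuples by $\mathrm{sign}(A_0)\,\phi(|A_0|,A_1)$, where $\phi$ is uniformly random. At level $j$, tile the grid with rectangles that span $q^j$ values of $A_1$ and $q^{k-j}$ values of $A_2$. For a tile $R$, let $P_R$ have $A_0$ uniform and, independently, $(A_1,A_2)$ uniform in $R$. Let $\alpha_j$ be the expected accuracy when training and testing on $P_R$, averaged over $\phi$ and the tiles of level $j$.

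At level 0, attribute $A_1$ is constant, so $\alpha_0\ge3/4$. As before, $\alpha_k\le5/8$. Choose $j$ with $\alpha_{j-1}-\alpha_j\ge1/(8k)$.

The common refinement of the tilings at levels $j-1$ and $j$ splits each tile into $q$ equal rectangles. By averaging, there are a function $\phi$ and one such rectangle $C=R\cap R'$, with $R$ at level $j-1$ and $R'$ at level $j$, such that training on $P_R$ and on $P_{R'}$ gives expected accuracies on $C$ that differ by at least $1/(8k)$.

Both distributions give $C$ mass $1/q$, and they coincide on $C$. Their samples can therefore be coupled to agree on $C$. Hence $\mathsf{SE}(1/q)\ge1/(8k)$. □

### D. Proof of Theorem 4

**Lemma D:** *Let $Q_1\subseteq\dots\subseteq Q_N$ be nonempty, closed, convex, origin-symmetric subsets of a Euclidean space, with $2Q_i\subseteq Q_{i+2}$. Let $z_i$ be the projection of $y$ onto $Q_i$, and let $e_i=z_{i+1}-z_i$. Then $\|\sum_{i\in I}e_i\|=O(\|y\|)$ for every index set $I$.*

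**Proof:** Put $r_i=y-z_i$ and $s_i=\langle r_i,z_i\rangle$. The projection property and symmetry give $|\langle r_i,u\rangle|\le s_i$ for $u\in Q_i$. Also,
$$\|y-u\|^2=\|r_i\|^2+\|u-z_i\|^2+2\big(s_i-\langle r_i,u\rangle\big).$$
Taking $u=z_{i-1}$ gives $\|e_{i-1}\|^2\le\|r_{i-1}\|^2-\|r_i\|^2$. Taking $u=z_{i-2}\in\frac12Q_i$ gives $s_i\le\|r_{i-2}\|^2-\|r_i\|^2$. Therefore
$$\sum_i\|e_i\|^2\le\|y\|^2,\qquad\sum_{i\ge3}s_i\le2\|y\|^2 .$$

For $j\ge i+3$, we have $e_i\in2Q_{i+1}\subseteq2^{2-(j-i)/2}Q_j$. Since $e_j=r_j-r_{j+1}$,
$$|\langle e_i,e_j\rangle|\le2^{2-(j-i)/2}(s_j+s_{j+1}).$$
These terms sum to $O(\|y\|^2)$. By Cauchy–Schwarz, so do the terms with $|i-j|\le2$. □

**Proof of Theorem 4:** Fix a listed group $C$, and let
$$W_j=\{1_Cu+1_{X\setminus C}\,v:\ u,v\in B_j\}.$$
Then $B_j\subseteq W_j\subseteq B_{j+1}$, $2B_j\subseteq B_{j+1}$ and $2W_j\subseteq W_{j+1}$. Regard these sets as polytopes of vectors indexed by the tuples of $D$, and let $w_j$ be the projection of $y$ onto $W_j$. Lemma D, applied to the chain $B_{L+1},W_{L+1},\dots,B_{2L},W_{2L}$, gives
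$$\Big\|\frac1L\sum_j(w_j-g_j)\Big\|=O(1/L).$$

On $D|_C$, the vector $w_j$ is the least-squares fit from $B_j$ to $D|_C$ alone. It is therefore the same for every $D'$ with $D'|_C=D|_C$. Apply the last bound to both tables. Since clipping is a contraction,
$$\|1_C(p_D-p_{D'})\|_D=O(1/L).\tag{8}$$

The set $B_{2L+1}$ is $2^{2L+1}$ times the symmetric convex hull of at most $(2M+1)^{2L+1}$ indicators. Consider the functions $|\mathrm{clip}(u)-\mathrm{clip}(u')|$ and $(y-\mathrm{clip}(u))^2$, for $u,u'\in B_{2L+1}$. By (F2) and (F3), except with probability $\exp(-n^{1/3})=O(2^{-L})$, their empirical means are all within
$$\zeta=O\big(4^L\sqrt{L\log M/n}+n^{-1/3}\big)=O(2^{-L})$$
of their true means. These functions include $1_C$ and $1_C|p_D-p_{D'}|$.

Let $C$ have mass $\mu$. If $\mu<L^{-2}$, the claimed bound is trivial. Otherwise, (8) and Cauchy–Schwarz give
$$\mathbb E_P[1_C|p_D-p_{D'}|]\le O(\sqrt{\mu+\zeta}/L)+\zeta=O(\sqrt\mu/L).$$
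Dividing by $\mu$ bounds the side effect.

Every average of the stated trees lies in $B_L$. Its empirical loss is thus at least that of each $g_j$, and hence at least that of $p_D$. Uniform convergence gives the Brier bound.

Finally, each fit is a convex quadratic program of size $\mathrm{poly}(n)M^{O(L)}$. Such programs with rational data can be solved exactly in polynomial time [20]. □

### E. Proof of Theorem 5

Write attributes and labels as $\pm1$. For a set $S$ of attributes and a sign $s$, let $P_{S,s}$ have the noisy labels $s\prod_{i\in S}A_i$. Let $\alpha(S)$ be the learner's expected accuracy on $P_{S,s}$, averaged over $s$. By assumption, $\alpha(\emptyset)\ge3/4$.

Let $i\notin S$. On the group $\{A_i=v\}$, which has mass $1/2$, the distributions $P_{S\cup\{i\},s}$ and $P_{S,sv}$ coincide. The two expected accuracies on this group therefore differ by at most $\varepsilon$. Averaging over $s$ and $v$ gives $\alpha(S\cup\{i\})\ge\alpha(S)-\varepsilon$. Hence $\alpha(S)\ge5/8$ whenever $|S|\le1/(8\varepsilon)$.

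Given a sample from an unknown noisy parity on $S$, multiply all labels by one random sign, run the learner, and multiply its predictions by the same sign. The expected accuracy is $\alpha(S)$. □
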